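# Dwell-time versus convergence in static event-triggered boundary control of reaction–diffusion PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a one-dimensional constant-parameter reaction–diffusion PDE, unstable or neutrally stable, whose Dirichlet boundary feedback is updated by a static event-trigger. Such a trigger has no clock. It is an arbitrary condition on the held input, finitely many bounded linear measurements of the current state, and the $L^2$ norms of the current and last sampled states.

For an input-to-state stabilizing gain, we determine when some static trigger gives both convergence to zero and a dwell-time independent of the initial condition. This happens if and only if the sine coefficients of the gain have Gaussian decay, or the steady-state profile lies in the span of the measurement weights.

Both conditions fail for backstepping when the feedback value is the only linear measurement. In particular, the stability theorem of arXiv:1909.10472 does not hold as stated. In that setting, the best dwell-time that a convergent static trigger guarantees for all $u_0\in H_0^1$ with $\|u_0'\|\le\omega\|u_0\|$ is asymptotic to $\ln\omega/(2\theta\omega^2)$ as $\omega\to\infty$, where $\theta$ is the diffusivity. The classical relative trigger with a small threshold attains this value and gives global exponential stability.

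## 1 Introduction

An event-trigger is expected to drive the state to zero and to leave a minimal dwell-time between updates, preferably the same for all initial conditions. For linear ODEs, Tabuada's rule [1] does both. It compares the sampling error with the norm of the current state, and it needs no clock and no dynamic variable.

For PDEs the picture is less complete. Wakaiki and Sano [2] obtain a uniform dwell-time for compact feedback operators in two cases. In the first, the threshold is proportional to the norm of the last sampled state, and their stability theorem then caps the inter-event times. In the second, it is proportional to the current norm and the semigroup is bounded below, which excludes the heat equation. For boundary control, they monitor a finite-dimensional part of the state or check the trigger periodically. Baudouin and Ervedoza [3] exclude Zeno behavior under the current-norm threshold for skew-adjoint generators, bounded feedback and regular data. Designs for parabolic boundary control commonly add a dynamic variable or a waiting time [4,5,6].

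Recently, Baloul et al. [7] obtained uniform dwell-times for bounded control operators when finitely many modes are monitored. They also exhibited a system for which no rule at all combines a uniform dwell-time with bounded trajectories. An obstruction of that kind is absent for backstepping control of the reaction–diffusion equation, because fast periodic sampling stabilizes it [8].

For this equation, Espitia, Karafyllis and Krstic [9] proposed a trigger without a clock. With $k$ the backstepping gain and $d$ the actuation deviation, it fires when

$$|d(t)|>\beta\|k\|\big(\|u[t]\|+\|u[t_j]\|\big).\tag{1}$$

They proved that (1) has a uniform dwell-time, and they stated global exponential stability for small $\beta$. We refer throughout to the arXiv version of [9].

Rule (1) is one way of combining a few scalar signals. We ask what the best way is: *how large a dwell-time can any condition on these signals guarantee, if all solutions are to converge?* We assume that the open loop is not asymptotically stable, and we allow finitely many additional measurements. The contributions are the following.

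- For every $\beta>0$, rule (1) has a solution that never triggers and tends to a nonzero steady state (Proposition 2).
- For input-to-state stabilizing gains, we give a necessary and sufficient condition for a convergent static rule with a uniform dwell-time to exist (Theorem 1). For backstepping, no condition on the signals in (1) has both properties.
- For backstepping with these signals, we find the optimal dwell-time over all convergent static rules at high initial frequency, including the leading constant. For small $\beta$, deleting $\|u[t_j]\|$ from (1) gives an asymptotically optimal and exponentially stabilizing rule (Theorem 2).

Section 2 describes the system and collects preliminary estimates. Section 3 defines static rules and proves the main results. Section 4 revisits the example of [9], and Section 5 concludes.

**Notations.** The norm and inner product of $L^2(0,1)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $u[t]=u(t,\cdot)$. We set $\phi_n(x)=\sqrt2\sin(n\pi x)$ and $v_n=\langle v,\phi_n\rangle$. The orthogonal projection onto $\operatorname{span}\{\phi_1,\dots,\phi_N\}$ is $P_N$, and $Q_N=I-P_N$. The orthogonal projection onto a subspace $E$ is $P_E$. The functions $I_1,J_1$ are the modified and ordinary Bessel functions, and $W$ is the Lambert function. The letter $C$ denotes constants that may change from line to line.

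## 2 Preliminaries and problem description

Let $\theta>0$ and, as in [9], $\lambda\ge\theta\pi^2$. Consider

$$u_t=\theta u_{xx}+\lambda u,\qquad u(t,0)=0,\qquad u(t,1)=U_d(t),\qquad u[0]=u_0\in L^2(0,1).\tag{2}$$

Given a gain $k\in L^2(0,1)$ and event times $0=t_0<t_1<\cdots$, the input and the deviation are

$$U_d(t)=U_j:=\langle k,u[t_j]\rangle\quad\text{on }[t_j,t_{j+1}),\qquad d(t)=U_d(t)-\langle k,u[t]\rangle .$$

Integration by parts gives, between events,

$$\dot u_n=-\lambda_nu_n+b_nU_d,\qquad \lambda_n=\theta\pi^2n^2-\lambda,\qquad b_n=(-1)^{n+1}\sqrt2\,\theta\pi n.\tag{3}$$

The steady states of (2) under constant inputs are the multiples of

$$\psi(x)=\sin\big(\sqrt{\lambda/\theta}\,x\big).$$

### 2.1 Stabilizing gains and the backstepping design

**Definition 1.** A gain $k$ is *input-to-state stabilizing* if there are $G,\Gamma,\sigma>0$ such that every solution of (2) with a piecewise constant input $U_d$ satisfies

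$$\|u[t]\|\le Ge^{-\sigma t}\|u_0\|+\Gamma\sup_{0\le s\le t}e^{-\sigma(t-s)}|d(s)|.\tag{4}$$

Applying (4) to the steady solution $\psi$ shows that, for such a gain,

$$D:=\psi(1)-\langle k,\psi\rangle\ne0.$$

For $c\ge0$ and $\gamma=(\lambda+c)/\theta$, the *backstepping gain* [10] is $k(y)=K(1,y)$, where

$$K(x,y)=-\gamma y\,\frac{I_1\big(\sqrt{\gamma(x^2-y^2)}\big)}{\sqrt{\gamma(x^2-y^2)}}.$$

The transformation $w(t,x)=u(t,x)-\int_0^xK(x,y)u(t,y)\,dy$ maps (2) into

$$w_t=\theta w_{xx}-cw,\qquad w(t,0)=0,\qquad w(t,1)=d(t).\tag{5}$$

Its inverse is $u(t,x)=w(t,x)+\int_0^xL(x,y)w(t,y)\,dy$, where $L$ is obtained from $K$ by replacing $I_1$ with $J_1$. Let $\tilde K$ and $\tilde L$ be the operator norms of the transformation and of its inverse.

**Lemma 1.** *The backstepping gain $k$ is input-to-state stabilizing, and so is $P_Nk$ for all large $N$. Moreover, $n|k_n|\to\gamma/(\sqrt2\pi)$ and $\psi\notin\mathbb Rk$.*

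*Proof.* We use the modal argument of [8]. Let $0<\sigma<\theta\pi^2+c$. The modal equations of (5) give

$$e^{\sigma t}|w_n(t)|\le|w_n(0)|+\frac{|b_n|}{\theta\pi^2n^2+c-\sigma}\sup_{s\le t}e^{\sigma s}|d(s)|.$$

Hence (4) holds with

$$G=\tilde K\tilde L,\qquad \Gamma=\tilde L\Big(\sum_{n\ge1}\frac{b_n^2}{(\theta\pi^2n^2+c-\sigma)^2}\Big)^{1/2}.\tag{6}$$

The deviations for $k$ and $P_Nk$ differ by at most $\|Q_Nk\|\|u[t]\|$. If $\Gamma\|Q_Nk\|<1$, this term can be absorbed into $\sup_{s\le t}e^{\sigma s}\|u[s]\|$. This gives (4) for $P_Nk$, with $G$ and $\Gamma$ divided by $1-\Gamma\|Q_Nk\|$.

The function $k$ is smooth, with $k(0)=0$ and $k(1)=-\gamma/2$. One integration by parts and the Riemann–Lebesgue lemma give the limit of $n|k_n|$. Finally, $k<0$ on $(0,1]$, whereas $\psi$ vanishes at $\pi\sqrt{\theta/\lambda}\in(0,1]$. ∎

### 2.2 Well-posedness issues

We use the notion of solution of [8,9].

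**Proposition 1** ([8, Theorem 2.1], [9, Proposition 1]). *For $u_0\in L^2(0,1)$ and a constant input, (2) has a unique solution $u\in C^0(\mathbb R_+;L^2(0,1))\cap C^1((0,\infty)\times[0,1])$ with $u[t]\in C^2([0,1])$ for $t>0$. The equation and the boundary conditions hold for $t>0$.*

By (3), holding the input $\langle k,v\rangle$ for a time $h$ takes the state $v$ to

$$\Phi(h)v=S(h)v+\langle k,v\rangle z[h],$$

where

$$S(h)v=\sum_ne^{-\lambda_nh}v_n\phi_n,\qquad z_n(h)=b_n\int_0^he^{-\lambda_ns}ds.$$

For $h>0$, the operator $S(h)$ is injective, compact and norm-continuous in $h$. Since $\psi$ is a steady state, for every $\kappa\in\mathbb R$,

$$\langle k,v\rangle=\kappa\psi(1)\quad\Longrightarrow\quad\Phi(t)v=\kappa\psi+S(t)(v-\kappa\psi).\tag{7}$$

The qualitative part of the next lemma is a case of [2, Lemma 3.5].

**Lemma 2.** *For $0\le h\le1$ we have $\|z[h]\|\le Ch^{1/4}$. For every gain $k$,*

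$$|\langle k,v-\Phi(h)v\rangle|\le\Omega(h)\|v\|,\qquad\Omega(h):=\|k-S(h)k\|+\|k\|^2\|z[h]\|,\tag{8}$$

*and $\Omega(h)\to0$ as $h\to0$. For the backstepping gain there is $C_1$ such that*

$$\Omega(h)\le C_1h^{1/4},\qquad\|k\|\|z[h]\|\le C_1h^{1/4},\qquad0\le h\le1.\tag{9}$$

*Proof.* We have $|z_n(h)|\le C\min(nh,1/n)$. Splitting the sum of squares at $n=h^{-1/2}$ gives the first bound. Estimate (8) follows because $S(h)$ is self-adjoint, and $\Omega(h)\to0$ by strong continuity. For the backstepping gain, $|k_n|\le C/n$, so $|k_n(1-e^{-\lambda_nh})|\le C\min(nh,1/n)$ as well. ∎

## 3 Static event-triggered boundary control and main results

Fix a finite-dimensional subspace $E\subset L^2(0,1)$ containing $k$. It is the span of the weights of the available linear measurements.

**Definition 2 (static rule).** A *static rule* is an arbitrary set $\mathcal S\subset\mathbb R\times E\times\mathbb R_+^2$. Along the held solution $u[t]=\Phi(t-t_j)u[t_j]$, put

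$$\mathcal I_j(t)=\big(U_j,\;P_Eu[t],\;\|u[t]\|,\;\|u[t_j]\|\big).$$

The next event time is

$$t_{j+1}=\inf\{t>t_j:\mathcal I_j(t)\in\mathcal S\},\qquad\inf\emptyset=\infty .$$

The construction stops if $t_{j+1}=\infty$ or $t_{j+1}=t_j$. It defines the solution on $[0,T^*)$, where $T^*=\sup_jt_j$. The dwell-time of this solution is $\tau_{\mathcal S}(u_0)=\inf_j(t_{j+1}-t_j)$.

The rule is *convergent* if $T^*=\infty$ and $\|u[t]\|\to0$ for every $u_0\in L^2(0,1)$. It has a *uniform dwell-time* if $\inf_{u_0}\tau_{\mathcal S}(u_0)>0$.

No regularity or homogeneity of $\mathcal S$ is assumed. Since $k\in E$, the deviation $d(t)$ is a function of $\mathcal I_j(t)$. Thus (1) is a static rule already for $E=\mathbb Rk$. So is the *relative rule* $\mathcal R_\varepsilon$, which for a given $\varepsilon>0$ fires when

$$|d(t)|>\varepsilon\|u[t]\|.$$

**Lemma 3.** *Let $k\in L^2(0,1)$, $u_0\ne0$ and $M=\|k\|+\varepsilon$. Under $\mathcal R_\varepsilon$, whenever $t_j<\infty$ we have $u[t_j]\neq0$, $t_{j+1}>t_j$, and*

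$$|U_j|\le M\|u[t]\|\qquad\text{for finite }t\in[t_j,t_{j+1}].\tag{10}$$

*If $t_{j+1}<\infty$, then*

$$\varepsilon\|u[t_{j+1}]\|=|U_j-\langle k,u[t_{j+1}]\rangle|\le\Omega(t_{j+1}-t_j)\|u[t_j]\|.\tag{11}$$

*If $k$ satisfies (4) and $\varepsilon\Gamma<1$, then*

$$\|u[t]\|\le\frac{G}{1-\varepsilon\Gamma}e^{-\sigma t}\|u_0\|,\qquad0\le t<T^*.\tag{12}$$

*Proof.* Suppose $u[t_j]\ne0$. Since $d(t_j)=0$, continuity gives $t_{j+1}>t_j$. It also gives $|U_j-\langle k,u[t]\rangle|\le\varepsilon\|u[t]\|$ up to $t_{j+1}$, with equality at $t_{j+1}$ if that time is finite. This proves (10) and, with (8), (11).

If $u[t_{j+1}]=0$, then $U_j=0$ by (10), so $S(t_{j+1}-t_j)u[t_j]=0$. This contradicts injectivity, so the claims follow by induction. Inserting $|d(s)|\le\varepsilon\|u[s]\|$ in (4) gives (12). ∎

For $u_0=0$, the rule $\mathcal R_\varepsilon$ produces no event.

### 3.1 Existence of a uniform dwell-time

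High modes can make the sampled input equal to the input of a steady state. They then decay and leave that steady state behind. We first apply this observation to (1).

**Proposition 2.** *For the backstepping gain and every $\beta>0$, rule (1) is not convergent.*

*Proof.* Take $n$ large, so that $\lambda_n>0$ and $k_n\neq0$, and let $u_0=\psi+(D/k_n)\phi_n$. Then $U_0=\psi(1)$. By (7),

$$u[t]=\psi+\frac D{k_n}e^{-\lambda_nt}\phi_n,\qquad d(t)=D(1-e^{-\lambda_nt}).$$

Since $k_n\to0$, we have $\beta\|k\|\|u_0\|\ge|D|$ for large $n$. No event occurs, and $u[t]\to\psi\ne0$. ∎

**Remark 1.** Proposition 2 contradicts [9, Theorem 2]. The dwell-time theorem of [9] is unaffected. In the stability proof, the passage from the triggering inequality to its exponentially weighted form omits a factor $e^{\sigma(t-t_j)}$.

A clock repairs this. If one also imposes $t_{j+1}-t_j\le T_{\max}$, as in [2], then (4) gives exponential stability whenever $\beta\|k\|(1+e^{\sigma T_{\max}})\Gamma<1$.

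The next lemma treats all static rules at once. A convergent rule must fire on the way to $\psi$, and the data on which it fires are also produced, almost immediately, by some initial condition.

**Lemma 4.** *Assume $\psi\notin E$. Let $h_i>0$ and let $N_i\ge N_i'+2$ be integers, with $h_i\to0$ and $N_i'\to\infty$. Suppose that $g_i=(P_{N_i}-P_{N_i'})k$ is nonzero and*

$$e^{-\lambda_{N_i'}h_i}/\|g_i\|\to0.\tag{13}$$

*Then there is $i_0$, independent of the rule, with the following property. For every $i\ge i_0$ and every convergent static rule, some nonzero $u_0\in\operatorname{span}\{\phi_1,\dots,\phi_{N_i}\}$ has $t_1\le h_i$.*

*Proof.* **Step 1: a finite-dimensional reduction.** Set

$$r=\|\psi-P_E\psi\|>0,\qquad\chi=\frac{\psi-P_E\psi}r,\qquad V=E\oplus\mathbb R\chi,\qquad B=\{p\in V:\|p-\psi\|\le r\}.$$

Define $\Pi:L^2(0,1)\to V$ by

$$\Pi f=P_Ef+\|f-P_Ef\|\chi.$$

This map is $1$-Lipschitz and preserves both $P_Ef$ and $\|f\|$. It is the identity on $B$, because $\langle p,\chi\rangle\ge0$ there.

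**Step 2: initial conditions with identical sampled data.** We drop the index $i$. Choose a unit vector $g^\perp\in\operatorname{span}\{\phi_n:N'<n\le N\}$ orthogonal to $g$. It is then orthogonal to $k$. For $p\in B$, put

$$\bar v(p)=P_{N'}p+\big(\psi(1)-\langle k,P_{N'}p\rangle\big)\frac g{\|g\|^2},\qquad R=1+\max_{p\in B}\|\bar v(p)\|,$$

$$v(p)=\bar v(p)+\sqrt{R^2-\|\bar v(p)\|^2}\;g^\perp .$$

The map $v$ is continuous, takes values in the range of $P_N$, and satisfies

$$\|v(p)\|=R,\qquad\langle k,v(p)\rangle=\psi(1),\qquad P_{N'}v(p)=P_{N'}p.\tag{14}$$

Since $\|g\|\le\|k\|$, we have $R\le C/\|g\|$ with $C$ independent of $i$.

**Step 3: the data reached at time $h$.** By (14),

$$\Phi(h)v(p)-p=\big(S(h)P_{N'}p-p\big)+S(h)Q_{N'}v(p)+\psi(1)z[h].$$

As $i\to\infty$, the first term tends to zero uniformly on the compact set $B$. The second has norm at most $Re^{-\lambda_{N'}h}$, which tends to zero by (13). The third tends to zero by Lemma 2.

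For large $i$, the continuous map $\Xi(p)=\Pi\,\Phi(h)v(p)$ therefore satisfies $\|\Xi(p)-p\|\le r/2$ on $B$. If $q\in V$ and $\|q-\psi\|\le r/2$, then $p\mapsto q+p-\Xi(p)$ maps $B$ into itself. Brouwer's fixed point theorem gives

$$\{q\in V:\|q-\psi\|\le r/2\}\subset\Xi(B).\tag{15}$$

**Step 4: a trajectory on which the rule must fire.** Let $v^*=v(\psi)$. By (7) and (14),

$$\|\Phi(t)v^*-\psi\|\le(R+\|\psi\|)e^{-\lambda_{N'}t}.$$

For large $i$, the right-hand side is at most $r/2$ for all $t\ge h$, and it tends to zero as $t\to\infty$. None of the conditions on $i$ so far involves the rule.

Let $\mathcal S$ be convergent. Since $\Phi(t)v^*\to\psi\neq0$, there is $t>0$ with

$$\big(\psi(1),\,P_E\Phi(t)v^*,\,\|\Phi(t)v^*\|,\,R\big)\in\mathcal S.$$

If $t\le h$, take $u_0=v^*$. Otherwise, (15) gives $p\in B$ with $\Xi(p)=\Pi\,\Phi(t)v^*$. For $u_0=v(p)$, Step 1 and (14) show that $\mathcal I_0(h)$ is the same element of $\mathcal S$. In both cases $t_1\le h$. ∎

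**Theorem 1.** *Let $\lambda\ge\theta\pi^2$, let $k$ be input-to-state stabilizing, and let $E\ni k$ be finite-dimensional. A convergent static rule with a uniform dwell-time exists if and only if at least one of the following holds:*

*(a) there are $C,a>0$ such that $|k_n|\le Ce^{-an^2}$ for all $n$;*

*(b) $\psi\in E$.*

*In case (a), $\mathcal R_\varepsilon$ is such a rule for every $0<\varepsilon<1/\Gamma$, and it gives global exponential stability.*

*Proof.* **Necessity.** Suppose that (a) and (b) both fail. For each $i\ge1$ there is $N_i\ge i+2$ with $|k_{N_i}|\ge e^{-N_i^2/i}$. Take $N_i'=N_i-2$ and $h_i=i^{-1/2}$. Then

$$e^{-\lambda_{N_i'}h_i}/\|g_i\|\le\exp\Big(\frac{N_i^2}i-\frac{\lambda_{N_i-2}}{\sqrt i}\Big)\to0.$$

By Lemma 4, every convergent static rule has $\inf_{u_0}t_1=0$.

**Sufficiency of (a).** For small $h$, the function $k^h=\sum_nk_ne^{\lambda_nh}\phi_n$ belongs to $L^2(0,1)$, and $k^h\to k$ as $h\to0$ by dominated convergence. Consider an inter-event interval of $\mathcal R_\varepsilon$ of such a length $h$. Then

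$$U_j=\langle k^h,S(h)u[t_j]\rangle=\langle k^h,u[t_{j+1}]\rangle-U_j\langle k^h,z[h]\rangle .$$

Insert this in the equality in (11), use (10), and divide by $\|u[t_{j+1}]\|\neq0$. We obtain

$$\varepsilon\le\|k^h-k\|+M\|k^h\|\|z[h]\|.$$

The right-hand side does not depend on the solution and tends to zero with $h$. Hence there is a uniform dwell-time, and (12) holds with $T^*=\infty$.

**Sufficiency of (b).** Put $\Delta(f)=\operatorname{dist}(f,\mathbb R\psi)$. Since $\psi\in E$, the number $\Delta(f)$ is determined by $P_Ef$ and $\|f\|$. For $s\ge0$, define

$$F(s)=\inf\Big(\{1\}\cup\big\{\Delta(\Phi(h)v):\|v\|=1,\ 0<h\le1,\ |\langle k,v-\Phi(h)v\rangle|\ge s\big\}\Big).$$

The function $F$ is nondecreasing. We claim that $F(s)>0$ for $s>0$.

Otherwise there are admissible pairs $(v^i,h_i)$ with $\Delta(\Phi(h_i)v^i)\to0$. By (8), the $h_i$ stay away from zero. Along a subsequence, $h_i\to h>0$ and $v^i\to v$ weakly. By compactness and norm-continuity of $S$, we have $\Phi(h_i)v^i\to\Phi(h)v$ strongly. Thus, for some $\kappa$,

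$$\Phi(h)v=\kappa\psi,\qquad|\langle k,v-\Phi(h)v\rangle|\ge s.$$

By Proposition 1 we may evaluate the first identity at $x=1$, which gives $\langle k,v\rangle=\kappa\psi(1)$. By (7), $S(h)(v-\kappa\psi)=0$. Hence $v=\kappa\psi=\Phi(h)v$, contradicting the inequality. The claim follows.

Fix $0<\varepsilon<1/\Gamma$. Let the rule fire when $u[t_j]\ne0$ and

$$|d(t)|>\varepsilon\|u[t_j]\|\qquad\text{or}\qquad\frac{\Delta(u[t])}{\|u[t_j]\|}<F\Big(\frac{|d(t)|}{\|u[t_j]\|}\Big).\tag{16}$$

This is a static rule. The first condition cannot hold while $\Omega(t-t_j)\le\varepsilon$. The second cannot hold while $t-t_j\le1$, by the definition of $F$. The rule therefore has a uniform dwell-time.

On $[t_j,t_{j+1})$ we have $|d(t)|\le\varepsilon\|u[t_j]\|$. Hence (4) gives $\sup_t\|u[t]\|\le G\|u_0\|/(1-\varepsilon\Gamma)$. If there are infinitely many events, (4) also gives

$$\limsup_{t\to\infty}\|u[t]\|\le\Gamma\limsup_{t\to\infty}|d(t)|\le\varepsilon\Gamma\limsup_{t\to\infty}\|u[t]\|,$$

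so $u[t]\to0$.

Suppose instead that $t_j$ is the last event. There are two cases.

- If $\psi(1)\ne0$, no $\lambda_n$ vanishes. With $\kappa=U_j/\psi(1)$, formula (7) and boundedness give $u[t]\to\kappa\psi$.
- If $\psi(1)=0$, then $\psi$ is a multiple of the mode $\phi_n$ with $\lambda_n=0$. Boundedness and (3) force $U_j=0$, and again $u[t]\to\kappa\psi$ for some $\kappa$.

In both cases $\Delta(u[t])\to0$ and $d(t)\to\kappa D$. If $\kappa\ne0$, then $u[t_j]\ne0$ and the second condition in (16) eventually holds, which is a contradiction. Hence $\kappa=0$, and the rule is convergent. ∎

**Corollary 1.** *For the backstepping gain and $E=\mathbb Rk$, no convergent static rule has a uniform dwell-time. If $k$ is replaced by $P_Nk$ with $N$ large, in both the input and the deviation, then $\mathcal R_\varepsilon$ has a uniform dwell-time and gives global exponential stability for small $\varepsilon$.*

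*Proof.* Combine Lemma 1 and Theorem 1. ∎

**Remark 2.** The positive part of Corollary 1 agrees with the finite-mode results of [2,7]. In case (b), closeness to a steady state certifies that time has passed, so it replaces a clock. The function $F$ comes from a compactness argument, and (16) is meant as an existence result.

### 3.2 Avoidance of the Zeno phenomenon

From now on $k$ is the backstepping gain. To find the best dwell-time allowed by Lemma 4, we need a rule that matches it. The candidate is $\mathcal R_\varepsilon$, and the difficulty is to show that the feedback cannot move the state to ever higher frequencies.

We split the spectrum at a gap and integrate the high modes forward and the low modes backward. This is the Lyapunov–Perron device from the theory of inertial manifolds [11,12]. With Dirichlet actuation, however, $b_n$ grows as fast as the gaps, so (10) alone does not make the loop gain small. The smallness comes from the hold and the triggering condition.

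**Lemma 5.** *Let $\varepsilon>0$ and $0<\alpha\le1$. There is $N_0$, with $\lambda_{N_0}>0$, such that the following holds under $\mathcal R_\varepsilon$ for all $N\ge N_0$. If $\|P_Nu_0\|\ge\alpha\|u_0\|$, then*

$$\|P_Nu[t]\|\ge\frac\alpha8\|u[t]\|,\qquad0\le t<T^*.$$

*Proof.* We may assume $u_0\ne0$. Fix $0<T<T^*$ and set

$$\nu=N+\tfrac12,\qquad\rho=\theta\pi^2\nu^2-\lambda,\qquad\ell=\frac{\ln\rho}{8\rho},\qquad\mu_n=|\lambda_n-\rho|=\theta\pi^2|n^2-\nu^2|.$$

Take $N$ large enough that $\rho>1$, so that $0<\ell<1$. Put $y[t]=e^{\rho t}u[t]$ and $Y=\max_{[0,T]}\|y[t]\|$. Let $f(t)=e^{\rho t}U_d(t)$ on $[0,T)$, and $f=0$ elsewhere. Constants below do not depend on $N$, $T$ or $u_0$.

**Step 1: the weighted input has small averages.** By (10), $|f|\le MY$. Call an interval $[t_j,t_{j+1})$ with $t_j<T$ *short* if its length is at most $\ell$, and *long* otherwise.

On a short interval, (9), (10) and (11) give

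$$|f(t)|\le e^{\rho(t_j+\ell)}M\|u[t_{j+1}]\|\le\frac{C_1}\varepsilon\rho^{1/8}\ell^{1/4}MY.$$

On a long interval, apply (10) at $s_j=\min(t_{j+1},T)$. This gives $|f(t)|\le MYe^{-\rho(s_j-t)}$ on $[t_j,s_j)$, so the integral of $|f|$ over the interval is at most $MY/\rho$.

An interval $J$ of length $\ell$ meets at most two long intervals. Therefore

$$\int_J|f|\le q_N\,\ell\,MY,\qquad q_N:=\frac{C_1}\varepsilon\rho^{1/8}\ell^{1/4}+\frac{16}{\ln\rho},\tag{17}$$

and $q_N\to0$ as $N\to\infty$.

**Step 2: the convolution kernel.** For $s>0$, define the decreasing function

$$H(s)=\Big(\sum_nb_n^2e^{-2\mu_ns}\Big)^{1/2}.$$

For $n\le2\nu$ we have $b_n^2\le C\nu^2$ and $\mu_n\ge\theta\pi^2\nu|n-\nu|$. For $n>2\nu$ we have $2\mu_n\ge\theta\pi^2(n^2+2\nu^2)$. Moreover, for $\xi>0$,

$$\sum_{n\ge1}e^{-2\xi|n-\nu|}\le\frac1{\sinh\xi},\qquad\sum_{n\ge1}n^2e^{-\xi n^2}\le C\xi^{-3/2}.$$

It follows that

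$$H(s)\le\frac{C\nu}{\sqrt{\sinh(\theta\pi^2\nu s)}}+Cs^{-3/4}e^{-\theta\pi^2\nu^2s}.$$

Hence $\int_0^\infty H\le C$ and $\int_0^\ell H\le C(\sqrt{\nu\ell}+\ell^{1/4})$.

Use $|f|\le MY$ for $s\in[0,\ell]$, and use (17) for $s\in[i\ell,(i+1)\ell]$, $i\ge1$. Since $\ell\sum_{i\ge1}H(i\ell)\le\int_0^\infty H$, we obtain, for either sign and every $t$,

$$\int_0^\infty H(s)|f(t\pm s)|\,ds\le\eta_NY,\qquad\eta_N:=CM\big(\sqrt{\nu\ell}+\ell^{1/4}+q_N\big).\tag{18}$$

Here $\eta_N\to0$ as $N\to\infty$.

**Step 3: the small-gain argument.** By (3), for $0\le t\le T$,

$$y_n(t)=e^{-\mu_nt}y_n(0)+b_n\int_0^te^{-\mu_n(t-s)}f(s)\,ds\qquad(n>N),$$

$$y_n(t)=e^{-\mu_n(T-t)}y_n(T)-b_n\int_t^Te^{-\mu_n(s-t)}f(s)\,ds\qquad(n\le N).$$

Let $X=\|P_Ny[T]\|$. Minkowski's inequality and (18) give

$$\|Q_Ny[t]\|\le\|u_0\|+\eta_NY,\qquad\|P_Ny[t]\|\le X+\eta_NY.\tag{19}$$

Choose $N_0$ so that $\lambda_{N_0}>0$ and $\eta_N\le\alpha/4$ for $N\ge N_0$. Adding the inequalities in (19) gives $Y\le2(\|u_0\|+X)$. The second inequality at $t=0$ then gives

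$$\alpha\|u_0\|\le X+\frac\alpha2(\|u_0\|+X).$$

Thus $\|u_0\|\le3X/\alpha$ and $\|y[T]\|\le Y\le8X/\alpha$. Dividing by $e^{\rho T}$ proves the claim at time $T$. ∎

As in [9], the resulting dwell-time can be written with the Lambert function.

**Proposition 3.** *Let $k$ be the backstepping gain, and let $\varepsilon,\alpha,N,u_0$ be as in Lemma 5. Then*

$$\tau_{\mathcal R_\varepsilon}(u_0)\ge\min\Big\{1,\frac{W(4a_0^4\lambda_N)}{4\lambda_N}\Big\},\qquad a_0=\frac{\alpha\varepsilon}{8C_1(1+\varepsilon)}.\tag{20}$$

*In particular, for every $\varepsilon>0$ and every $u_0\in L^2(0,1)$, the dwell-time is positive and $T^*=\infty$.*

*Proof.* Suppose $h=t_{j+1}-t_j\le1$. Lemma 5 and (9) give

$$\|u[t_{j+1}]\|\ge\|S(h)P_Nu[t_j]\|-|U_j|\|z[h]\|\ge\Big(\frac\alpha8e^{-\lambda_Nh}-C_1h^{1/4}\Big)\|u[t_j]\|.$$

By (11), the left-hand side is at most $C_1h^{1/4}\|u[t_j]\|/\varepsilon$. Hence $h^{1/4}e^{\lambda_Nh}\ge a_0$, that is,

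$$4\lambda_Nh\,e^{4\lambda_Nh}\ge4a_0^4\lambda_N.$$

This proves (20). Every $u_0$ satisfies the hypothesis with $\alpha=1/2$ and $N$ large enough. ∎

### 3.3 Stability result and optimal dwell-time

For $\omega\ge\pi$, the initial conditions of frequency at most $\omega$ form the set

$$\mathcal C_\omega=\{u_0\in H_0^1(0,1):\|u_0'\|\le\omega\|u_0\|\}.$$

Define the dwell-time that a rule guarantees on this set, and the best such guarantee:

$$\tau(\mathcal S,\omega)=\inf_{u_0\in\mathcal C_\omega}\tau_{\mathcal S}(u_0),\qquad\tau^*(\omega)=\sup_{\mathcal S\text{ convergent}}\tau(\mathcal S,\omega).$$

The rule in the supremum may depend on $\omega$.

**Theorem 2.** *Let $\lambda\ge\theta\pi^2$ and let $k$ be the backstepping gain. Let $E\ni k$ be finite-dimensional with $\psi\notin E$, for instance $E=\mathbb Rk$. Let $0<\varepsilon<1/\Gamma$, with $\Gamma$ as in (6). Then $\mathcal R_\varepsilon$ is convergent, the estimate (12) holds for all $t\ge0$ and all $u_0\in L^2(0,1)$, and*

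$$\tau^*(\omega)\sim\tau(\mathcal R_\varepsilon,\omega)\sim\frac{\ln\omega}{2\theta\omega^2}\qquad\text{as }\omega\to\infty.$$

*Proof.* The stability statement follows from Proposition 3 and (12). In particular, $\tau(\mathcal R_\varepsilon,\omega)\le\tau^*(\omega)$. Fix $0<\delta<1$.

**Lower bound.** Take $N=\lceil(1+\delta)\omega/\pi\rceil$. For $u_0\in\mathcal C_\omega$,

$$\|Q_Nu_0\|\le\frac{\|u_0'\|}{\pi N}\le\frac{\|u_0\|}{1+\delta}.$$

For large $\omega$, Proposition 3 therefore applies with the fixed value $\alpha=(1-(1+\delta)^{-2})^{1/2}$. Since $W(s)\sim\ln s$ as $s\to\infty$ and $\lambda_N\sim\theta(1+\delta)^2\omega^2$,

$$\liminf_{\omega\to\infty}\frac{2\theta\omega^2}{\ln\omega}\,\tau(\mathcal R_\varepsilon,\omega)\ge\frac1{(1+\delta)^2}.$$

**Upper bound.** Along any sequence $\omega\to\infty$, take

$$N=\lfloor\omega/\pi\rfloor,\qquad N'=\lfloor(1-\delta)N\rfloor,\qquad h=\frac{(1+\delta)\ln\omega}{2\lambda_{N'}}.$$

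By Lemma 1, $g=(P_N-P_{N'})k$ satisfies $\|g\|^2\ge\delta/(C\omega)$ for large $\omega$. Since $e^{-\lambda_{N'}h}=\omega^{-(1+\delta)/2}$, condition (13) holds.

The range of $P_N$ is contained in $\mathcal C_\omega$. Lemma 4, whose threshold $i_0$ does not depend on the rule, gives $\tau^*(\omega)\le h$ for large $\omega$. Hence

$$\limsup_{\omega\to\infty}\frac{2\theta\omega^2}{\ln\omega}\,\tau^*(\omega)\le\frac{1+\delta}{(1-\delta)^2}.$$

Letting $\delta\to0$ completes the proof. ∎

**Remark 3.** The leading term depends only on the diffusivity. It is unchanged by $\lambda$, by the design parameters $c$ and $\varepsilon$, and by any finite set of further measurements that keeps $\psi$ outside $E$.

## 4 Numerical example

We take the data of [9]: $\theta=c=1$, $\lambda=\pi^2$ and $\beta=0.07$. Then $\psi(x)=\sin\pi x$, $\|k\|\approx5.61$ and $\beta\|k\|\approx0.393$. The values below are evaluations of closed formulas.

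The backstepping transformation preserves the slope at $x=0$ and maps separated solutions of (2) to separated solutions of (5). It therefore maps $\sin\xi x$ to $(\xi/\zeta)\sin\zeta x$, where $\zeta^2=\xi^2-\gamma$. Evaluating at $x=1$ gives

$$\int_0^1k(y)\sin(\xi y)\,dy=\sin\xi-\xi\,\frac{\sin\zeta}\zeta.$$

Hence $D=\pi\sinh1\approx3.692$ and $k_7\approx-0.352$. The solution in Proposition 2 with $n=7$ is

$$u(t,x)=\sin\pi x-Ae^{-48\pi^2t}\sin7\pi x,\qquad A=\frac{\sqrt2D}{|k_7|}\approx14.84.$$

Its sampled input is zero. Its deviation stays below $3.70$, while the threshold in (1) stays above $\beta\|k\|\|u_0\|\approx4.13$. Under (1), the control is never updated and the state tends to $\sin\pi x$.

Now use $\mathcal R_\varepsilon$ with $\varepsilon=\beta\|k\|$. The bound $|J_1(s)/s|\le1/2$ gives $\tilde L\le1+\gamma/(4\sqrt3)<2.57$. As $\sigma\to0$, the square root in (6) tends to $\|\sinh(\cdot)\|/\sinh1\approx0.543$. Thus $\varepsilon\Gamma<0.56$ for small $\sigma$, and Theorem 2 applies. From the same initial condition, the first event solves

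$$D(1-s)=\varepsilon\sqrt{(1+A^2s^2)/2},\qquad s=e^{-48\pi^2t_1}.$$

This gives $t_1\approx1.6\times10^{-3}$, and the solution then converges exponentially to zero.

## 5 Conclusion

For the constant-parameter reaction–diffusion equation with $\lambda\ge\theta\pi^2$, Dirichlet actuation and an input-to-state stabilizing gain, we have characterized when a static trigger can combine convergence with a uniform dwell-time. For backstepping with the signals used in [9], it cannot. The best dwell-time compatible with convergence is then asymptotic to $\ln\omega/(2\theta\omega^2)$, and the relative rule with a small threshold attains it. A uniform dwell-time can be recovered by adding a clock, by truncating the gain, or by measuring the component of the state along the steady-state profile.

Two questions remain open. Theorem 2 concerns the shortest inter-event time, and we do not know whether generic solutions eventually satisfy a bound independent of the initial condition. Also, Lemma 5 relies on one-dimensional spectral gaps, so the optimal dwell-time in higher dimensions would need a different argument.

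## References

[1] P. Tabuada. Event-triggered real-time scheduling of stabilizing control tasks. *IEEE Transactions on Automatic Control*, 52(9):1680–1685, 2007.

[2] M. Wakaiki and H. Sano. Event-triggered control of infinite-dimensional systems. *SIAM Journal on Control and Optimization*, 58(2), 2020. arXiv:1801.05521.

[3] L. Baudouin and S. Ervedoza. Event triggered control and exponential stability for infinite dimensional linear systems. arXiv:2508.06144, 2025.

[4] B. Rathnayake, M. Diagne, N. Espitia, and I. Karafyllis. Observer-based event-triggered boundary control of a class of reaction-diffusion PDEs. arXiv:2009.11936, 2020.

[5] B. Rathnayake, M. Diagne, J. Cortés, and M. Krstic. Performance-barrier event-triggered control of a class of reaction-diffusion PDEs. arXiv:2407.08178, 2024.

[6] R. Katz, E. Fridman, and A. Selivanov. Boundary delayed observer-controller design for reaction–diffusion systems. *IEEE Transactions on Automatic Control*, 66(1), 2021.

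[7] N. Baloul, L. Baudouin, S. Ervedoza, T. Liard, and P. Lissy. Observer-based event-triggered control of infinite-dimensional linear systems. arXiv:2610.37069, 2026.

[8] I. Karafyllis and M. Krstic. Sampled-data boundary feedback control of 1-D parabolic PDEs. *Automatica*, 87:226–237, 2018.

[9] N. Espitia, I. Karafyllis, and M. Krstic. Event-triggered boundary control of constant-parameter reaction–diffusion PDEs: a small-gain approach. arXiv:1909.10472, 2019.

[10] A. Smyshlyaev and M. Krstic. Closed-form boundary state feedbacks for a class of 1-D partial integro-differential equations. *IEEE Transactions on Automatic Control*, 49(12):2185–2202, 2004.

[11] C. Foias, G. R. Sell, and R. Temam. Inertial manifolds for nonlinear evolutionary equations. *Journal of Differential Equations*, 73:309–353, 1988.

[12] M. Miklavčič. A sharp condition for existence of an inertial manifold. *Journal of Dynamics and Differential Equations*, 3:437–456, 1991.
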